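# Discriminating Norms: When Interpoint Distances Determine a Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the norms for which two distributions must coincide when their within-class and between-class distances have the same law. Maa, Pearl and Bartoszyński (1996) proved this property for discrete distributions and for square-integrable densities. We relate it to the margin of a dissimilarity to random templates, which requires no positive definite kernel. Our main result is that, in a separable Banach space, the property holds for all distributions if and only if every finite-dimensional subspace embeds in $L_0$. It therefore holds for every norm on $\mathbb R^d$ exactly when $d\le3$. For the maximum norm on $\mathbb R^4$, two mutually singular densities can have identical distance laws. For $d\ge4$, a density in $L^{2d/(d+3)}$ restores the property for every norm, and this exponent cannot be lowered.

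## 1 Introduction

Many procedures for comparing two populations see the data only through pairwise distances. Given independent $X,X'\sim P$ and $Y,Y'\sim Q$ and a distance $\mathcal D$, they look for a departure from

$$\mathcal D(X,X')\overset{d}{=}\mathcal D(Y,Y')\overset{d}{=}\mathcal D(X,Y).\tag{1}$$

Examples include energy tests (Baringhaus & Franz, 2004), the test of Biswas & Ghosh (2014), and maximum mean discrepancies with radial kernels. Maa et al. (1996) gave the general justification for this reduction. They showed that (1) forces $P=Q$ for discrete laws. For translation-invariant homogeneous dissimilarities on $\mathbb R^d$, they also proved it for square-integrable densities satisfying a Lebesgue point condition.

The usual way to remove assumptions on the laws is to use a positive definite kernel. If a power of $\mathcal D$ is of negative type, the implication follows for all laws from the theory of energy distances (Lyons, 2013). This route is closed for many familiar norms. On $\ell_p^d$ with $p>2$ and $d\ge3$, every continuous positive definite function of the norm is constant (Misiewicz, 1989; Zastavnyi, 1993).

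Some negative results are also known. Buja et al. (1994) showed that, for some norms, the mean between-class distance can be smaller than the mean within-class distance. This concerns one moment and does not produce (1). Davies (1971) built a compact metric space carrying two probability measures that agree on all balls. They satisfy (1), but this space does not fit in any finite-dimensional normed space.

Does the theorem of Maa et al. hold for all distributions under every norm on $\mathbb R^d$, and if not, under which norms? To our knowledge this question has remained open. Its comparison of within-class and between-class distances resembles the viewpoint of Rakotomamonjy et al. (2018). Following Balcan et al. (2008), they dispense with kernels, represent an object by its dissimilarities to templates, and judge a dissimilarity by its margin.

Our contributions are as follows. (a) We characterize the separable Banach spaces in which (1) implies $P=Q$. They include every three-dimensional normed space. (b) For every other norm we construct counterexamples. We mix, over all scales, a problem with positive margin and a problem with negative margin, so that the margins cancel exactly. (c) We find the sharp integrability exponent that replaces square-integrability. (d) We transfer the counterexamples to populations of normal distributions compared by a Wasserstein distance.

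## 2 Framework

This section fixes notation and recalls the notions of margin and of embedding in $L_0$.

### 2.1 Setting

Let $(\mathcal X,\mathcal D)$ be a separable metric space. Let $P,Q$ be Borel probability measures on it, and put $\sigma=P-Q$. In a real normed space, $\mathcal D(x,y)=\|x-y\|$. On $\mathbb R^d$ we write $|x|$ for the Euclidean norm and $\hat\psi(\xi)=\int e^{-i\langle x,\xi\rangle}\psi(x)\,dx$. The constants $c,C>0$ may change from line to line.

**Definition 1.** The distance $\mathcal D$ is *discriminating* if (1) implies $P=Q$ for all $P,Q$.

### 2.2 Dissimilarity and margin

View $P$ and $Q$ as two equally likely classes.

**Definition 2** (Balcan et al., 2008, with unit weights). The *margin* of an example is its expected dissimilarity to a random template of the other class, minus its expected dissimilarity to a random template of its own class. A bounded dissimilarity is *$(\epsilon,\gamma)$-good* if the margin is at least $\gamma$ with probability at least $1-\epsilon$.

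For a bounded Borel function $f$, the mean margin of $f\circ\mathcal D$ is

$$-\frac12\iint f(\mathcal D(x,y))\,d\sigma(x)\,d\sigma(y).\tag{2}$$

Under (1) it vanishes for every $f$. The converse holds when the two within-class laws agree, for instance when $Y\overset d=-X$ in a normed space.

### 2.3 Embedding in $L_0$

**Definition 3** (Kalton et al., 2007). The space $(\mathbb R^d,\|\cdot\|)$ *embeds in $L_0$* if there are a random Euclidean unit vector $\theta$ and a constant $c_0$ such that

$$\log\|x\|=c_0+\mathbf E\log|\langle x,\theta\rangle|\qquad(x\ne0).$$

We use two facts from that paper.

**(F1)** The space embeds in $L_0$ if and only if $\int\psi(x)\log\|x\|\,dx\le0$ whenever $\hat\psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ is even and nonnegative.

**(F2)** All normed spaces of dimension at most three embed in $L_0$. So do all finite-dimensional subspaces of $L_p$ with $0<p\le2$.

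## 3 Discriminating arbitrary distributions

We can now state the characterization.

**Theorem 1.** *The norm of a separable Banach space is discriminating if and only if every finite-dimensional subspace embeds in $L_0$. If a finite-dimensional subspace does not embed in $L_0$, it carries a random vector $X$ with a density such that the laws of $X$ and $-X$ are mutually singular and satisfy (1).*

The positive statement needs no density, moment or support assumption. In the negative case, $\|X-X'\|$ and $\|X+X'\|$ have the same law, although one observation suffices to tell $X$ from $-X$.

The theorem rests on three lemmas, proved in the appendix. The first two give sufficiency. They replace the missing kernel by a random feature from which the distances to templates can be recovered.

**Lemma 1.** *Let $\mathcal X$ be a separable Banach space whose finite-dimensional subspaces embed in $L_0$. There are a constant $K$ and a jointly measurable random function $h:\mathcal X\to\mathbb R$ such that, for all $x\ne y$, the variable $W_{xy}=\log|h(x)-h(y)|-\log\mathcal D(x,y)$ satisfies*

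$$\mathbf EW_{xy}=0,\qquad\mathbf P(|W_{xy}|>t)\le Ke^{-t/2}\quad(t\ge0).\tag{3}$$

**Lemma 2.** *If a separable metric space admits a jointly measurable random function satisfying (3), its distance is discriminating.*

For necessity, fix a norm on $\mathbb R^d$. Call $\psi$ a *profile* if $\hat\psi(\xi)=\xi_1^2b(\xi)$ for an even Schwartz function $b\ge0$. A profile is a real even Schwartz function with integral zero. For any integrable $\psi$, set

$$\Gamma_\psi(t)=\int_{\|x\|\le e^{-t}}\psi(x)\,dx.$$

When $\psi$ is the density of $x-y$ under $\sigma\otimes\sigma$, this is twice the mean margin of $\mathbf 1\{\mathcal D>e^{-t}\}$.

For a profile, $\Gamma_\psi(t)=O(e^{-dt})$ as $t\to+\infty$, and $\Gamma_\psi$ decays faster than every exponential as $t\to-\infty$. Its Laplace transform is therefore continuous on $s<d$. By Fubini's theorem it equals

$$M_\psi(s):=\int_{\mathbb R} e^{st}\Gamma_\psi(t)\,dt=\int f_s(\|x\|)\,\psi(x)\,dx,\tag{4}$$

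where $f_s(r)=(r^{-s}-1)/s$ and $f_0(r)=-\log r$.

**Lemma 3.** *Let $a>0$ and $0<q<d$. Suppose that a profile $\psi_-$ satisfies $M_{\psi_-}<0$ on $[-a,q]$. Then there is a random vector $X$ such that the laws of $X$ and $-X$ are mutually singular and satisfy (1). It has a density that lies in $L^r$ for all $1\le r<2d/(2d-q)$. If $a>N+d+3$ for an integer $N\ge0$, we can also ensure $\mathbf E|X|^N<\infty$.*

Necessity in Theorem 1 follows. If $(\mathbb R^d,\|\cdot\|)$ does not embed in $L_0$, take $\psi$ violating (F1) and write

$$\hat\psi=\sum_j\xi_j^2\,\hat\psi/|\xi|^2.$$

After a permutation of coordinates, one of these terms defines a profile with $M_{\psi_-}(0)<0$. By continuity, Lemma 3 applies with small $a$ and $q$.

## 4 Good and bad norms

We now apply the framework to specific norms and ask how singular a counterexample has to be.

### 4.1 The $\ell_p$ norms

The next lemma is a version of Koldobsky's second derivative test (Koldobsky, 2005), made uniform in the exponent.

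**Lemma 4.** *Let $d\ge4$, $2<p\le\infty$, $a>0$ and $0<q<d-3$. The $\ell_p$ norm on $\mathbb R^d$ admits a profile with $M_{\psi_-}<0$ on $[-a,q]$.*

Together with Lemma 3, Theorem 1 and (F2), it gives the following.

**Corollary 1.** *Every norm on $\mathbb R^d$ is discriminating if and only if $d\le3$. The norm of $\ell_p^d$ is discriminating if and only if $d\le3$ or $p\le2$. For $1\le p<\infty$, the norm of $L_p[0,1]$ is discriminating if and only if $p\le2$.*

### 4.2 The sharp integrability exponent

**Theorem 2.** *Let $d\ge4$.*

*(i) For every norm on $\mathbb R^d$, if (1) holds and $\mathbf E\|X-X'\|^{3-d}<\infty$, then $P=Q$. The moment condition holds whenever $P$ has a density in $L^{2d/(d+3)}$.*

*(ii) Let $2<p\le\infty$, $1\le r<2d/(d+3)$ and $N\in\mathbb N$. There are mutually singular laws, with densities in $L^r$ and finite moments of order $N$, that satisfy (1) for the $\ell_p$ norm.*

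For norms, part (i) improves on Maa et al. (1996) in three ways. The exponent is below 2, there is no Lebesgue point condition, and nothing is assumed about $Q$. In dimension four the threshold is $8/7$.

Part (ii) follows from Lemmas 3 and 4, with $a=N+d+4$ and $q$ close to $d-3$. Part (i) uses the following singular kernel.

**Lemma 5.** *For every norm on $\mathbb R^d$, $d\ge2$, the function*

$$\kappa(x)=\int_{\|x\|}^\infty r^{2-d}e^{-r^2/2}\,dr$$

*is integrable and $\hat\kappa>0$ everywhere.*

The proof adapts the use of Brunn's theorem that makes $\|x\|^{-s}$ positive definite for $s\ge d-3$, $0<s<d$ (Koldobsky, 2005). The Gaussian factor gives strict positivity at the endpoint.

### 4.3 Populations of normal distributions

Let $W_1$ be the Wasserstein distance whose ground cost is a norm on $\mathbb R^d$. The translation coupling and Jensen's inequality give

$$W_1\big(\mathcal N(m,\Sigma),\mathcal N(m',\Sigma)\big)=\|m-m'\|.$$

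Take the maximum norm on $\mathbb R^4$ and draw the means from the two laws of Theorem 2(ii). We obtain mutually singular populations of normal distributions for which every bounded function of $W_1$ has mean margin zero.

These classes can nevertheless be learned from templates. By Besicovitch's differentiation theorem, all sufficiently small balls around almost every example carry more mass from its own class. Hence, for each $\epsilon>0$, the dissimilarity $\mathbf 1\{\mathcal D>r\}$ is $(\epsilon,\gamma)$-good for some $r,\gamma>0$. The information is lost only when the distances are pooled. This separates (1) from criteria that keep the centre fixed, such as ball divergence (Pan et al., 2018) and distance profiles (Dubey et al., 2024).

## 5 Conclusion

We have shown that interpoint distances characterize all distributions on a separable Banach space exactly when its finite-dimensional subspaces embed in $L_0$. Failure first occurs in dimension four, and $2d/(d+3)$ is the sharp integrability exponent that excludes it for all norms.

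Two questions are left for future work. We have not obtained compactly supported counterexamples. We have also not treated the full Wasserstein space over $\mathbb R^d$, $d\ge2$, with Euclidean ground cost.

## Appendix

### A. Proof of Lemma 1

Fix $x_0$ with $\|x_0\|=1$. On a finite-dimensional subspace containing $x_0$, take $\theta$ as in Definition 3. Since the expectation there is finite, $\langle x,\theta\rangle\neq0$ almost surely for each $x\ne0$. The random linear form $h(x)=\langle x,\theta\rangle/\langle x_0,\theta\rangle$ satisfies $h(x_0)=1$ and $\mathbf E\log|h(x)|=\log\|x\|$.

Let $T$ be an independent standard Cauchy variable. The Poisson formula gives $\mathbf E\log|a+bT|=\frac12\log(a^2+b^2)$. Let $\|u\|=\|w\|=1$ and $\eta>0$. Apply Definition 3 to $u+\eta Tw$ and to $u$, subtract, and average over $T$. Fubini's theorem applies because the positive parts are integrable. We get

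$$\tfrac12\,\mathbf E\log\Big(1+\eta^2\frac{h(w)^2}{h(u)^2}\Big)=\mathbf E\log\|u+\eta Tw\|\le\mathbf E\log(1+\eta|T|)\le\sqrt\eta\;\mathbf E|T|^{1/2}.$$

Hence $\mathbf P(|h(u)|\le\eta|h(w)|)\le C\sqrt\eta$ with an absolute constant. Taking $(u,w)=(x/\|x\|,x_0)$, and then the reverse pair, gives for $x\neq0$

$$\mathbf E\log\frac{|h(x)|}{\|x\|}=0,\qquad\mathbf P\Big(\Big|\log\frac{|h(x)|}{\|x\|}\Big|>t\Big)\le Ke^{-t/2},\tag{5}$$

with $K$ absolute. This proves the lemma in finite dimension.

Both properties in (5) are preserved under limits in law of $h(x)/\|x\|$. The tail event is open, and the logarithms are uniformly integrable.

In infinite dimension, take linearly independent $x_0,x_1,\dots$ with dense span $\mathcal X_0$. Let $h_n$ be the form built on $\operatorname{span}(x_0,\dots,x_n)$, extended by zero on the later $x_j$. By (5), the laws of $(h_n(x_j))_j$ are tight in $\mathbb R^{\mathbb N}$. A subsequential limit defines a random linear form $h$ on $\mathcal X_0$ satisfying (5).

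Choose Borel maps $\pi_j:\mathcal X\to\mathcal X_0$ with countable range and $\|x-\pi_jx\|\le4^{-j}$. By (5) and the Borel–Cantelli lemma, $h(\pi_jx)$ converges almost surely for each $x$. Define the feature at $x$ as this limit when it exists, and as $0$ otherwise. It is jointly measurable. Its increment between $x\neq y$ is the almost sure limit of $h(\pi_jx-\pi_jy)$, so (3) holds. ∎

### B. Proof of Lemma 2

Assume (1) and put $m=\sigma\otimes\sigma$. By (2),

$$\int f(\mathcal D)\,dm=0\quad\text{for every bounded Borel }f.\tag{6}$$

The choice $f=\mathbf 1_{\{0\}}$ gives $\sum_x\sigma(\{x\})^2=0$. Thus $\sigma$ has no atoms and the diagonal is $|m|$-null.

Let $h_1,h_2,\dots$ be independent copies of $h$, and put $\delta_l=|h_l(x)-h_l(y)|$. By (3), $\delta_l>0$ almost everywhere for $\mathbf P\otimes|m|$. We prove by induction:

> $(H_k)$ Almost surely, the image of $\sigma$ under $(h_1,\dots,h_k)$ is zero.

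The statement $(H_0)$ is $\sigma(\mathcal X)=0$. Assume $(H_{k-1})$. Then

$$\mathbf E\int F\,dm=0\quad\text{for every bounded Borel function }F\text{ of at most }k-1\text{ of the }\delta_l.\tag{7}$$

**Step 1: an expansion at the origin.** Let $\varphi_{xy}(z)=\mathbf Ee^{izW_{xy}}$. For $\tau\in\mathbb R^k$, set

$$\Lambda(\tau)=\mathbf E\int\prod_{l=1}^k\delta_l^{i\tau_l}\,dm=\int\mathcal D^{i(\tau_1+\dots+\tau_k)}\prod_{l=1}^k\varphi_{xy}(\tau_l)\,dm.$$

We claim that

$$\Lambda(\tau)=\tau_1\cdots\tau_k\cdot o(1)\qquad(\tau\to0).\tag{8}$$

By (3), the functions $\varphi_{xy}$ are holomorphic and uniformly bounded on $|z|<1/4$, with $\varphi_{xy}(0)=1$ and $\varphi'_{xy}(0)=0$. So there is $r_0>0$, independent of $(x,y)$, such that $|\varphi_{xy}-1|\le1/2$ on $|z|\le r_0$. By Cauchy's estimates,

$$\log\varphi_{xy}(z)=\sum_{j\ge2}c_j(x,y)z^j,\qquad|c_j|\le r_0^{-j}.$$

For $k=1$, (6) gives $\Lambda(\tau)=O(\tau^2)$, which proves (8). Now let $k\ge2$.

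For $\alpha\in\mathbb C^k$, let $z_1,\dots,z_k$ be the numbers whose elementary symmetric polynomials are $\alpha_1,\dots,\alpha_k$. The power sums $p_j(\alpha)=\sum_lz_l^j$ are polynomials in $\alpha$. Choose a polydisc $\Delta$ about $0$, of radius less than 1, on which all $|z_l|<r_0/2$. The functions

$$\Phi_{xy}(\alpha)=\prod_l\varphi_{xy}(z_l)=\exp\sum_{j\ge2}c_j(x,y)\,p_j(\alpha)$$

are holomorphic and uniformly bounded on $\Delta$. For $\alpha\in\Delta$ with $\alpha_1$ real, put

$$L(\alpha)=\int\mathcal D^{i\alpha_1}\Phi_{xy}(\alpha)\,dm.$$

This is holomorphic in $(\alpha_2,\dots,\alpha_k)$. It equals $\Lambda(z)$ when all the $z_l$ are real.

Fix $\alpha_1$ and let $\alpha_k=0$, so that one $z_l$ is zero. If the other $k-1$ are real, then $L(\alpha)=0$ by (7). For $k=2$ this is always the case. For $k\ge3$ it is the case on a nonempty open set of real $(\alpha_2,\dots,\alpha_{k-1})$, as one sees by taking distinct real roots near $\alpha_1/(k-1)$. By analytic continuation, $L$ vanishes whenever $\alpha_k=0$.

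It follows that $L(\alpha)=\alpha_kR(\alpha)$, where

$$R(\alpha)=\int\mathcal D^{i\alpha_1}\int_0^1\partial_k\Phi_{xy}(\alpha_1,\dots,\alpha_{k-1},u\alpha_k)\,du\,dm.$$

Cauchy's estimates and dominated convergence show that $R$ is continuous at $0$.

To compute $R(0)$, take $\alpha_j=t^j/j!$ with $t$ real and small. Newton's identities give $p_2=\dots=p_k=0$, and the $z_l$ are fixed multiples of $t$. Hence $\Phi_{xy}(\alpha)=1+O(|t|^{k+1})$ uniformly in $(x,y)$. By (6), $L(\alpha)=O(|t|^{k+1})$. Since $\alpha_k=t^k/k!$, we get $R(0)=0$. For $z=\tau$ we have $\alpha_k=\tau_1\cdots\tau_k$, so (8) follows.

**Step 2: positivity.** Let $T_1,\dots,T_k$ be independent standard Cauchy variables. For $u\in\mathbb R^k$, put

$$\omega(u)=\mathbf E\int\prod_l\exp(-e^{-u_l}\delta_l)\,dm=\mathbf E\Big|\int\exp\Big(i\sum_le^{-u_l}T_lh_l(x)\Big)d\sigma(x)\Big|^2.$$

This function is bounded, continuous and nonnegative.

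Let $V$ have the Fejér density $\lambda(v)=(1-\cos v)/(\pi v^2)$, whose characteristic function is supported in $[-1,1]$. Let $\mathcal E$ be an independent standard exponential variable. For $\varepsilon>0$, put $U=\log\mathcal E+V/\varepsilon$. Its characteristic function $\chi$ is supported in $[-\varepsilon,\varepsilon]$. Define

$$G(\delta)=\mathbf P(U>\log\delta)=\mathbf E\exp(-e^{-V/\varepsilon}\delta).$$

Dirichlet's integral for the sign function gives

$$G(\delta)-\frac12=\lim_{\eta\downarrow0}\frac1{2\pi i}\int_{\eta<|\tau|<\varepsilon}\chi(\tau)\,\delta^{-i\tau}\,\frac{d\tau}\tau,$$

and the truncated integrals are bounded uniformly in $\eta$ and $\delta>0$.

By (7), we may subtract $1/2$ from each factor in $\mathbf E\int\prod_lG(\delta_l)\,dm$. Dominated convergence and (8) then yield

$$\begin{aligned}\varepsilon^k\int\omega(u)\prod_l\lambda(\varepsilon u_l)\,du&=\mathbf E\int\prod_l\big(G(\delta_l)-\tfrac12\big)\,dm\\&\le\frac1{(2\pi)^k}\int_{[-\varepsilon,\varepsilon]^k}\frac{|\Lambda(\tau)|}{|\tau_1\cdots\tau_k|}\,d\tau=o(\varepsilon^k).\end{aligned}$$

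Since $\lambda(0)>0$, Fatou's lemma gives $\int\omega=0$. Hence $\omega(0)=0$. The Cauchy density is positive, so almost surely the image of $\sigma$ under $(h_1,\dots,h_k)$ has zero Fourier transform. This is $(H_k)$.

**Step 3: the template embedding.** Since all $(H_k)$ hold, the image of $\sigma$ under $H=(h_1,h_2,\dots)$ is almost surely zero. Choose a dense sequence of templates $(y_j)$, and let $\rho(x)=(\mathcal D(x,y_j))_j$. By (3), the strong law of large numbers and Fubini's theorem, almost surely

$$\log\mathcal D(x,y_j)=\lim_{k\to\infty}\frac1k\sum_{l\le k}\log|h_l(x)-h_l(y_j)|$$

for all $j$ and $|\sigma|$-almost every $x$.

Fix a realization with both properties. Then $\rho$ agrees $|\sigma|$-almost everywhere with a Borel function of $H$, so the image of $\sigma$ under $\rho$ is zero. The map $\rho$ generates the Borel sets of $\mathcal X$. Therefore $\sigma=0$. ∎

### C. Proof of Lemma 3

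If no moment is required, decrease $a$ so that $a<2$. We thus have two cases: $a<2$, or $a>N+d+3$.

**Step 1: a profile with positive margin.** Let $g$ be the density of a standard normal vector $Z$, and put $\psi_+=-\partial_1^2g$. This is a profile with $b_+(\xi)=e^{-|\xi|^2/2}$. It describes two normal classes whose means differ infinitesimally. We have

$$\Gamma_{\psi_+}(t)=-\frac{d^2}{dy^2}\Big|_{y=0}\mathbf P\big(\|Z-y\mathbf e_1\|\le e^{-t}\big)\ge0,$$

because translating a symmetric convex set cannot increase its standard Gaussian measure (Anderson, 1955). Moreover $\Gamma_{\psi_+}(t)>0$ for large $t$, because $\psi_+(0)>0$. Hence $M_{\psi_+}(s)>0$ for all $s<d$. Write $\Gamma_\pm$, $M_\pm$ and $b_\pm$ for the objects attached to $\psi_\pm$.

**Step 2: positive weights.** We use a continuous form of the multiplier argument of Poincaré and Pólya for positive polynomials. Let $\zeta(y)=\max(-a,\min(y,q))$ and

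$$v(t)=\exp\Big(-\int_0^t\zeta(\varepsilon y)\,dy\Big).$$

The number $\log(v(t-y)/v(t))$ differs from $y\zeta(\varepsilon t)$ by at most $\varepsilon y^2/2$. Both are at most $\max(qy,-ay)$. Therefore

$$\Big|\frac{(\Gamma_\pm*v)(t)}{v(t)}-M_\pm(\zeta(\varepsilon t))\Big|\le\frac\varepsilon2\int y^2|\Gamma_\pm(y)|\,e^{\max(qy,-ay)}\,dy.$$

The last integral is finite because $q<d$. Also $M_+$ and $-M_-$ are bounded below by a positive constant on $[-a,q]$. For a small fixed $\varepsilon$, the weights

$$u_+=-\Gamma_-*v,\qquad u_-=\Gamma_+*v$$

are therefore comparable to $v$, that is,

$$c\min(e^{at},e^{-qt})\le u_\pm(t)\le C\min(e^{at},e^{-qt}).\tag{9}$$

**Step 3: cancellation.** By (9), the mixture of dilates

$$\Psi(x)=\sum_\pm\int u_\pm(t)\,e^{dt}\psi_\pm(e^tx)\,dt$$

converges in $L^1$. Dilating $\psi$ translates $\Gamma_\psi$, so

$$\Gamma_\Psi=u_+*\Gamma_++u_-*\Gamma_-=-\Gamma_-*v*\Gamma_++\Gamma_+*v*\Gamma_-=0.\tag{10}$$

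**Step 4: a square root.** For $\xi\ne0$ we have $\hat\Psi(\xi)=\xi_1^2w(\xi)$, where

$$w(\xi)=\sum_\pm\int u_\pm(t)\,e^{-2t}\,b_\pm(e^{-t}\xi)\,dt>0.$$

Let $s=q$ or, in the case $a<2$, also $s=-a$. Then $u_\pm(t)\le Ce^{-st}$ on $\mathbb R$ and $s+2>0$. Since $b_\pm$ are Schwartz functions, differentiating under the integral and rescaling give

$$|\partial^\beta w(\xi)|\le C_\beta|\xi|^{-s-2-|\beta|}$$

for every multi-index $\beta$. Keeping only the $+$ term and the range $|t-\log|\xi||\le1$ gives

$$w(\xi)\ge c\,|\xi|^{-2}\min(|\xi|^a,|\xi|^{-q}).$$

By the chain rule, $S(\xi)=i\xi_1\sqrt{w(\xi)}$ satisfies

$$|\partial^\beta S(\xi)|\le C_\beta\,|\xi|^{-|\beta|}\min(|\xi|^{a/2},|\xi|^{-q/2}).\tag{11}$$

This holds for $|\xi|\ge1/2$ in both cases, and for all $\xi\ne0$ when $a<2$.

Split $S$ by a smooth dyadic partition of unity. Let $\phi_j$ be the inverse Fourier transform of the piece supported in $2^{j-1}\le|\xi|\le2^{j+1}$. Wherever (11) holds, integration by parts gives, for every $n$,

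$$|\phi_j(x)|\le C_n\min(2^{ja/2},2^{-jq/2})\,2^{jd}\,(1+2^j|x|)^{-n}.$$

Hence $\sum_{j\ge0}\phi_j$ converges in $L^1$ with every polynomial weight. It converges in $L^r$ when $d(1-1/r)<q/2$, that is, when $r<2d/(2d-q)$.

It remains to treat the low frequencies. If $a<2$, the sum $\sum_{j<0}\phi_j$ converges in every $L^r$, $r\ge1$. If $a>N+d+3$, then (9) shows that $w$ is positive and of class $C^{N+d+1}$ on all of $\mathbb R^d$. The low-frequency part of $S$ then has inverse transform $O((1+|x|)^{-N-d-1})$.

In both cases $S=\hat\phi$ for a nonzero $\phi\in L^1$ with the required integrability and moments. Since $S$ is odd and purely imaginary, $\phi$ is real and odd.

**Step 5: the two classes.** Let $P$ and $Q$ have densities proportional to $\max(\phi,0)$ and $\max(-\phi,0)$. They are mutually singular, and $Q$ is the reflection of $P$. The density of $\sigma=P-Q$ is a multiple of $\phi$. Since $|\hat\phi|^2=\hat\Psi$, the density of $x-y$ under $\sigma\otimes\sigma$ is a multiple of $\Psi$. By (10), for every $r>0$,

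$$\mathbf P(\|X-X'\|\le r)+\mathbf P(\|Y-Y'\|\le r)=2\,\mathbf P(\|X-Y\|\le r).$$

The two terms on the left are equal by reflection, so (1) holds. ∎

### D. Proof of Lemma 4

Write $Z=(Z_1,Z')$ with $Z'\in\mathbb R^{d-1}$. For $0<\eta\le1$, let $g_\eta$ be the density of $(\eta Z_1,Z')$, and put $\psi_\eta=-\partial_1^2g_\eta$. Then $\psi_1=\psi_+$. The difference $\psi_\eta-\psi_1$ is a profile, because its Fourier transform is

$$\xi_1^2\big(e^{-\eta^2\xi_1^2/2}-e^{-\xi_1^2/2}\big)e^{-|\xi'|^2/2}.$$

Since $M_{\psi_1}$ is continuous and positive on $[-a,q]$, it suffices to show that $M_{\psi_\eta}\to0$ uniformly there as $\eta\to0$.

Put $R_\eta=\|(\eta Z_1,Z')\|_p$. We have $\mathbf E(1-Z_1^2)=0$, and $R_0$ is independent of $Z_1$. So (4) gives

$$M_{\psi_\eta}(s)=\eta^{-2}\,\mathbf E\big[(1-Z_1^2)\big(f_s(R_\eta)-f_s(R_0)\big)\big].$$

For $s\in[-a,q]$,

$$|f_s(R_\eta)-f_s(R_0)|=\int_{R_0}^{R_\eta}r^{-s-2}\,r\,dr\le\tfrac12\,(R_\eta^2-R_0^2)\,\big(R_0^{-q-2}+R_1^a\big).$$

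Because $p>2$, the quotient $(R_\eta^2-R_0^2)/\eta^2$ is at most $Z_1^2$ and tends to zero almost surely. Because $q+2<d-1$, the variable

$$|1-Z_1^2|\,Z_1^2\,\big(R_0^{-q-2}+R_1^a\big)$$

is integrable. Dominated convergence gives the claim. ∎

### E. Proofs of Lemma 5 and Theorem 2(i)

Let $B$ be the unit ball of the norm. Then

$$\kappa=\int_0^\infty r^{2-d}e^{-r^2/2}\,\mathbf 1_{rB}\,dr,$$

which is integrable. For $|\theta|=1$, let $A_\theta(t)$ be the $(d-1)$-dimensional volume of $B\cap\{\langle x,\theta\rangle=t\}$. For $u\ge0$,

$$\begin{aligned}\hat\kappa(u\theta)&=\int A_\theta(t)\int_0^\infty r^2e^{-r^2/2}\cos(rut)\,dr\,dt\\&=\sqrt{\frac\pi2}\int A_\theta(t)\,(1-u^2t^2)\,e^{-u^2t^2/2}\,dt.\end{aligned}$$

By Brunn's theorem, $A_\theta$ is even and nonincreasing on $[0,\infty)$. It is thus a nonzero positive mixture of indicators of intervals $[-b,b]$. For $b>0$,

$$\int_{-b}^b(1-u^2t^2)\,e^{-u^2t^2/2}\,dt=2b\,e^{-u^2b^2/2}>0.$$

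This proves Lemma 5.

Now assume the hypotheses of Theorem 2(i). Let $\Psi$ be the image of $\sigma\otimes\sigma$ under $(x,y)\mapsto x-y$. By (1), all three distances have a finite moment of order $3-d$, so $\int|x|^{3-d}\,d|\Psi|<\infty$. Since $0\le\kappa\le C|x|^{3-d}$, (1) also gives $\int\kappa\,d\Psi=0$.

Let $\kappa_\eta$ be the convolution of $\kappa$ with the density of $\eta Z$. The function $|x|^{3-d}$ is superharmonic, so $\kappa_\eta\le C|x|^{3-d}$. Also $\kappa_\eta\to\kappa$ away from the origin. By dominated convergence,

$$(2\pi)^{-d}\int\hat\kappa(\xi)\,e^{-\eta^2|\xi|^2/2}\,|\hat\sigma(\xi)|^2\,d\xi=\int\kappa_\eta\,d\Psi\longrightarrow0\qquad(\eta\downarrow0).$$

The left side is nonnegative and does not decrease as $\eta\downarrow0$. It is therefore zero, and Lemma 5 gives $\sigma=0$.

Finally, suppose $P$ has a density $f\in L^{2d/(d+3)}$. The Hardy–Littlewood–Sobolev inequality

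$$\iint f(x)f(y)\,|x-y|^{3-d}\,dx\,dy\le C\,\|f\|_{L^{2d/(d+3)}}^2$$

shows that the moment condition holds. ∎
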